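# SETS COVERED BY SUBMERSIONS ON CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets can be the set of admissible right-hand sides of a constrained equation $F(x)=y$, $x\in M$. Here $M\subset\mathbb R^n$ is a convex body, and $F$ is a $C^2$ mapping into $\mathbb R^m$, $m\ge2$, whose derivative is surjective at every point of $M$. Robinson's regularity is not assumed. For $n\ge 3m-1$, these sets are precisely the nonempty compact sets with connected interior and a uniform interior cone property. The class grows strictly as $n$ runs from $m$ to $3m-1$, and the number $3m-1$ cannot be lowered even if arbitrary $C^\infty$ mappings are admitted. In every dimension $n\ge m$, we describe the class by local charts, prove that it contains every finite union of its members that has connected interior, and show that polynomial mappings already produce all of it.

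**Key words.** constrained equation, covering, convex body, submersion, cone property, polynomial image

**AMS subject classifications.** 47J07, 49J53, 52A20, 58C25

## 1. Introduction.

This paper is concerned with the set $F(M)$ of right-hand sides $y$ for which the constrained equation

$$F(x)=y,\quad x\in M, \tag{1.1}$$

is solvable. Here $M\subset\mathbb R^n$ is closed and convex, and $F$ is a smooth mapping from a neighborhood of $M$ into $\mathbb R^m$. We assume throughout that $m\ge2$, since for $m=1$ the covered set $F(M)$ is an interval.

Under Robinson's condition

$$0\in\operatorname{int}F'(\bar x)(M-\bar x) \tag{1.2}$$

at a point $\bar x\in M$, the value $F(\bar x)$ is interior to $F(M)$ [14]. Boundary points of the covered set can therefore be attained only where (1.2) fails.

Covering theorems for such points were obtained in [1, 2] for sets that are conical at $\bar x$, and by Arutyunov and Izmailov [3] for arbitrary closed convex sets. For a recent treatment of set-valued mappings, see [10]. Let $\operatorname{Sp}M$ be the linear subspace parallel to the affine hull of $M$. If

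$$F'(\bar x)\operatorname{Sp}M=\mathbb R^m, \tag{1.3}$$

then $F(M)$ contains a solid truncated cone with vertex $F(\bar x)$; see [3, Corollary 6.1] and the earlier result in [13]. If (1.3) is replaced by 2-regularity, then $F(M)$ contains a horn [3, Theorem 5.1].

These theorems estimate the covered set from inside. We ask the converse question: *once $M$ is allowed to be an arbitrary convex set, which sets can actually be covered?* In particular, does $F(M)$ have any structure besides the cones it is known to contain?

We answer this question for compact $M$ when (1.3) holds at all points of $M$. After passing to the affine hull, this means that $M$ is a convex body and $F$ is a *submersion on $M$*, that is, $F'(x)$ is surjective for all $x\in M$. Set

$$\mathcal S_n=\{F(M)\mid M\subset\mathbb R^n\text{ is a convex body},\ F\text{ is a }C^2\text{ submersion on }M\}.$$

We prove in Theorem 5.2 that

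$$\mathcal S_m\subsetneq\mathcal S_{m+1}\subsetneq\dots\subsetneq\mathcal S_{3m-1}=\mathcal S_{3m}=\dots,$$

and that the last class consists of all nonempty compact sets with connected interior and a uniform interior cone property. Thus, with $3m-1$ unknowns, the cones and connectedness are the only restrictions. With fewer unknowns there are further restrictions, which cannot all be avoided by using $C^\infty$ mappings with critical points.

Theorem 5.1 describes each class $\mathcal S_n$, $n\ge m$, by local charts. It also shows that $F$ can always be taken polynomial, and that finitely many convex bodies can be merged into one whenever the union of the covered sets has connected interior. Neither operation requires additional unknowns.

For example, every connected compact Lipschitz domain in the plane, whatever its number of holes, is the image of a convex body in $\mathbb R^5$ under a polynomial submersion. Some of these domains are not $C^\infty$ images of any closed convex set in $\mathbb R^4$.

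The closest results on the shape of such images are the following. Polyak [12] proved that a $C^{1,1}$ submersion maps small balls onto convex sets. Lew, Bonalli, Janson, and Pavone [11] studied the preservation of interior ball conditions by submersions. Fernando and Ueno [5] represented large families of compact semialgebraic sets, including suitably connected unions of polytopes, as polynomial images of a ball. Their mappings may have critical points, and their images are necessarily semialgebraic. We know of no earlier characterization of the classes $\mathcal S_n$.

Two of our tools have classical origins. Embedding the square root of a metric in a Euclidean space is an idea of Assouad [4], used by Hajłasz [8] to construct Whitney-type counterexamples to Sard's theorem. Counting separated points to obstruct a representation with few parameters is in the spirit of Yomdin's work on maximum functions [16].

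Sections 2–4 contain the auxiliary material, and section 5 contains the main theorems. Section 6 deals with square systems, the set covered near a given solution, and a class of singular solutions. We do not characterize the images of general mappings with critical points.

## 2. Preliminaries.

Norms are Euclidean, and $B(x,r)$ is a closed ball. A convex body is a compact convex set with nonempty interior. We put $d=m-1$ and write points of $\mathbb R^m$ as $(\eta,\sigma)\in\mathbb R^d\times\mathbb R$. The letters $C$ and $c$ stand for positive constants that may change from line to line.

Multiplying $M$ by a segment and letting $F$ ignore the new variable shows that $\mathcal S_n\subset\mathcal S_{n+1}$. This operation keeps a polynomial mapping polynomial.

It is convenient to write convex combinations as expectations. *All random vectors below take finitely many values.* If $\tilde x$ is an independent copy of $x$, and $z$ is any fixed point, then

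$$\operatorname{Var}x=\mathbb E\|x\|^2-\|\mathbb Ex\|^2=\tfrac12\mathbb E\|x-\tilde x\|^2\le\mathbb E\|x-z\|^2. \tag{2.1}$$

In particular, an $L$-Lipschitz mapping multiplies the variance by at most $L^2$. If $\Phi$ is $C^2$ on a convex set containing the values of $x$, Taylor's formula at $\mathbb Ex$ gives

$$\|\Phi(\mathbb Ex)-\mathbb E\Phi(x)\|\le\tfrac12\sup\|\Phi''\|\operatorname{Var}x. \tag{2.2}$$

A compact set $S\subset\mathbb R^m$ has the *cone property* if there exists $\rho>0$ such that

$$\forall\,y\in S\ \ \exists\,z\in S:\quad\operatorname{conv}(\{y\}\cup B(z,\rho))\subset S. \tag{2.3}$$

A closed set $S$ is *epi-Lipschitzian* at $\bar y\in S$ if there exist $b\in\mathbb R^m$ and $\rho>0$ such that

$$y+\tau B(b,\rho)\subset S\quad\forall\,y\in S\cap B(\bar y,\rho),\ \forall\,\tau\in[0,\rho].$$

By a theorem of Rockafellar [15], this holds if and only if either $\bar y\in\operatorname{int}S$ or, in suitable affine coordinates, $S$ coincides near $\bar y$ with the epigraph of a Lipschitz function on $\mathbb R^d$.

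The next lemma is a version of [3, Corollary 6.1] that is uniform with respect to the vertex of the cone.

**LEMMA 2.1.** *Let $M\subset\mathbb R^n$ be closed and convex, let $F$ be $C^1$ near $\bar x\in M$, and let (1.3) hold.*

*Then $F(M\cap B(\bar x,t))$ is epi-Lipschitzian at $F(\bar x)$ for every sufficiently small $t>0$.*

*Proof.* We may assume that $\bar x=0$, $F(0)=0$, and $\operatorname{int}M\neq\emptyset$. Put $M_t=M\cap B(0,t)$, and choose a ball $B(x^0,r)\subset M_1$. Let $R$ be a linear right inverse of $F'(0)$, and set $\rho=r/\|R\|$ and $b=F'(0)x^0$. Take $t\le1$ so small that $\|F'(\cdot)-F'(0)\|\le\rho/12$ on $B(0,t)$.

Let $x\in M_t$ satisfy $\|F(x)\|\le\rho t/4$, so that $\|F'(0)x\|\le\rho t/3$. For $\tau\in(0,1]$ and $z\in B(0,\rho)$, the point $x_z=x+\tau(t(x^0+Rz)-x)$ lies in $M_t$, and $\|x_z-x\|\le2\tau t$. Hence

$$\left\|\frac{F(x_z)-F(x)}{\tau t}-b-z\right\|\le\frac\rho3+\frac\rho6=\frac\rho2.$$

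By Brouwer's theorem, the quotient takes all values in $B(b,\rho/2)$ as $z$ ranges over $B(0,\rho)$. Thus $F(x)+\tau tB(b,\rho/2)\subset F(M_t)$. ∎

We will use the disc theorem of differential topology in the following form.

**PROPOSITION 2.1.** *Let $\Omega\subset\mathbb R^m$, $m\ge2$, be open and connected. Let $\alpha_1,\dots,\alpha_N$ and $\beta_1,\dots,\beta_N$ be orientation-preserving $C^\infty$ embeddings of a closed $m$-dimensional ball in $\Omega$, with pairwise disjoint images within each family.*

*Then there is a $C^\infty$ diffeomorphism $h$ of $\Omega$, equal to the identity outside a compact set, such that $h\circ\alpha_i=\beta_i$ for all $i$.*

For $N=1$ this is [9, Chapter 8, Theorem 3.1]. The general case follows by induction, because the complement of the discs already matched is connected when $m\ge2$.

Finally, we need Sard's theorem for $C^\infty$ mappings and the following case of the Brunn–Minkowski inequality [7]. For a nonempty bounded open set $U\subset\mathbb R^k$, $k\ge1$, and $r\ge0$,

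$$|U+B(0,r)|^{1/k}\ge|U|^{1/k}+r\,|B(0,1)|^{1/k}, \tag{2.4}$$

where $|\cdot|$ is Lebesgue measure.

## 3. Some properties of functions of type $k$.

Let $D\subset\mathbb R^d$ be convex, and let $k\ge0$ be an integer. We say that a Lipschitz function $g:D\to\mathbb R$ is of *type $k$* if there are a constant $\kappa\ge0$ and a bounded mapping $u:D\to\mathbb R^k$ such that

$$g(\mathbb E\eta)\le\mathbb Eg(\eta)+\kappa\,(\operatorname{Var}\eta+\operatorname{Var}u(\eta)) \tag{3.1}$$

for every random vector $\eta$ in $D$. No continuity of $u$ is required. Type $0$ means that $g$ is semiconvex, i.e., $g+\kappa\|\cdot\|^2$ is convex for some $\kappa$.

**LEMMA 3.1.** *Let $A\subset\mathbb R^d$ and $\lambda\in(0,1)$. Suppose that each point of $A$ is assigned an infinite sequence of letters from an alphabet of size $2^d$, in such a way that, for every $j\ge0$, two points whose first $j$ letters agree are at distance at most $\sqrt d\,\lambda^j$. Let $2^d\lambda^{k/2}<1$.*

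*Then there exists a bounded mapping $v:A\to\mathbb R^k$ such that*

$$\|v(a)-v(a')\|^2\ge\|a-a'\|\quad\forall\,a,a'\in A. \tag{3.2}$$

*Proof.* For an integer $N$, put $p=\lfloor2^{dN/k}\rfloor$ and $\theta=\lambda^{N/2}$. Since $p\theta\le(2^d\lambda^{k/2})^{N/k}$, we can fix $N$ such that $p\theta/(1-\theta)\le1/2$. Choose an injection $\iota$ from the set of words of length $N$ into $\{0,\dots,p\}^k$. Split the sequence of $a$ into consecutive words $a^{(0)},a^{(1)},\dots$ of length $N$, and set

$$v(a)=2d^{1/4}\sum_{i\ge0}\theta^i\iota(a^{(i)}).$$

Let $a\neq a'$, and let $i$ be the first index at which their words differ. Then $\|a-a'\|\le\sqrt d\,\theta^{2i}$. In some coordinate, the $i$th terms of the two sums differ by at least $\theta^i$, while the tails differ by at most $\theta^i/2$. Therefore

$$d^{1/4}\theta^i\le\|v(a)-v(a')\|\le C\theta^i, \tag{3.3}$$

and (3.2) follows. ∎

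**PROPOSITION 3.1.** *Every Lipschitz function on a bounded convex subset of $\mathbb R^d$ is of type $2d+1$.*

*Proof.* After an affine change of variables, the domain lies in $[0,1]^d$. Binary expansions of the coordinates allow us to apply Lemma 3.1 to this cube with $\lambda=1/2$ and $k=2d+1$. If $g$ is $L$-Lipschitz and $\tilde\eta$ is an independent copy of $\eta$, then

$$g(\mathbb E\eta)-\mathbb Eg(\eta)\le L\,\mathbb E\|\eta-\mathbb E\eta\|\le L\,\mathbb E\|\eta-\tilde\eta\|\le2L\operatorname{Var}v(\eta)$$

by (3.2) and (2.1). ∎

Several functions can be placed side by side without raising the type.

**LEMMA 3.2.** *Let $g_1,\dots,g_N$ be of type $k$ on $B(0,3)\subset\mathbb R^d$. Let $\chi:\mathbb R^d\to[0,1]$ be a $C^\infty$ function supported in the open unit ball, and let $c_1,\dots,c_N\in\mathbb R^d$ be at mutual distances at least $7$.*

*Then $G(\eta)=\sum_i(\chi g_i)(\eta-c_i)$, where each product is extended by zero, is of type $k$ on $\mathbb R^d$.*

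*Proof.* The function $G$ is Lipschitz. Let $u_i$ correspond to $g_i$ in (3.1). Put $u(\eta)=u_i(\eta-c_i)$ on $B(c_i,3)$ and $u=0$ elsewhere.

For a random vector $\eta$ in $B(0,3)$, we have $|\chi(\mathbb E\eta)-\mathbb E\chi(\eta)|\le C\operatorname{Var}\eta$ by (2.2). The Cauchy–Schwarz inequality gives

$$|\mathbb E\chi(\eta)\,\mathbb Eg_i(\eta)-\mathbb E(\chi g_i)(\eta)|\le C\operatorname{Var}\eta.$$

Multiplying (3.1) for $g_i$ by $\chi(\mathbb E\eta)\in[0,1]$, we thus obtain (3.1) for $\chi g_i$ with a larger constant. A ball of radius $1$ either lies in some $B(c_i,3)$ or misses the support of $G$. Hence $G$ satisfies (3.1), with a fixed constant, for all random vectors confined to a ball of radius $1$.

For a general $\eta$, set $\eta'=\eta$ when $\|\eta-\mathbb E\eta\|\le1$, and $\eta'=\mathbb E\eta$ otherwise. Both $\mathbb E\|\eta-\eta'\|$ and the probability that $\eta\ne\eta'$ are at most $\operatorname{Var}\eta$. By (2.1) and the boundedness of $u$,

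$$\operatorname{Var}\eta'\le\operatorname{Var}\eta,\qquad\operatorname{Var}u(\eta')\le\operatorname{Var}u(\eta)+C\operatorname{Var}\eta.$$

Moreover, replacing $\eta$ by $\eta'$ changes $G(\mathbb E\eta)$ and $\mathbb EG(\eta)$ by at most $C\operatorname{Var}\eta$. The inequality for $\eta'$ therefore yields the inequality for $\eta$. ∎

We now lift an epigraph to a convex set, with a margin that will allow us to perturb the mapping.

**LEMMA 3.3.** *Let $g:\mathbb R^d\to\mathbb R$ be Lipschitz and of type $k$ on a closed ball $D$ of positive radius, with $u$ and $\kappa$ as in (3.1). For $x=(\eta,w,s)\in\mathbb R^d\times\mathbb R^k\times\mathbb R=\mathbb R^{m+k}$, define*

$$q(x)=\bigl(\eta,\ s-(\kappa+1)(\|\eta\|^2+\|w\|^2)\bigr),$$

$$\varphi(x)=s-(\kappa+1)(\|\eta\|^2+\|w\|^2)-g(\eta),$$

*and let $Z=\{x\mid\eta\in D,\ w=u(\eta),\ 0\le\varphi(x)\le2\}$.*

*Then $Z$ is bounded, and the following hold:*

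(i) *$q(Z)=\{(\eta,\sigma)\mid\eta\in D,\ g(\eta)\le\sigma\le g(\eta)+2\}$.*

(ii) *$q'(x)\operatorname{Sp}Z=\mathbb R^m$ for all $x$.*

(iii) *There is $\varepsilon>0$ such that $q(\mathbb Ex+e)\in\operatorname{epi}g$ for every random vector $x$ in $Z$ and every $e$ with $\|e\|\le\varepsilon\operatorname{Var}x$.*

*In particular, $q(\operatorname{cl}\operatorname{conv}Z)$ belongs to $\mathcal S_{m+k}$ and lies between $q(Z)$ and $\operatorname{epi}g$.*

*Proof.* Boundedness and (i) follow from the definitions. Assertion (ii) holds because $\operatorname{Sp}Z$ contains $(0,0,1)$ and projects onto the space of the variable $\eta$.

For a random vector $x=(\eta,w,s)$ in $Z$, put $V=\operatorname{Var}\eta+\operatorname{Var}w$. By (2.1) and (3.1),

$$\varphi(\mathbb Ex)=\mathbb E\varphi(x)+(\kappa+1)V+\mathbb Eg(\eta)-g(\mathbb E\eta)\ge\mathbb E\varphi(x)+V.$$

On $Z$, the point $x$ is a Lipschitz function of $(\eta,w,\varphi(x))$. Also $\operatorname{Var}\varphi(x)\le2\,\mathbb E\varphi(x)$, since $0\le\varphi\le2$ on $Z$. It follows that $\operatorname{Var}x\le C\varphi(\mathbb Ex)$. As $\varphi$ is Lipschitz on bounded sets, $\varphi(\mathbb Ex+e)\ge0$ if $\varepsilon$ is small enough. This proves (iii).

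The last assertion follows by restricting $q$ to the affine hull of $Z$. ∎

## 4. Charts, unfolding, and polynomial approximation.

For a Lipschitz function $g:B(0,3)\to[-5,-4]$, define

$$E_g=\{(\eta,\sigma)\mid\|\eta\|\le3,\ g(\eta)\le\sigma\le3\},$$

$$E_g^0=\{(\eta,\sigma)\mid\|\eta\|\le1/2,\ g(\eta)\le\sigma\le-3\}.$$

The particular numbers are only a normalization. A *chart* in $S\subset\mathbb R^m$ is a pair $(T,g)$, where $T$ is an orientation-preserving affine automorphism of $\mathbb R^m$ and $T(E_g)\subset S$. The set $T(E_g^0)$ is the *base* of the chart. An *atlas* of $S$ is a finite family of charts whose bases cover $S$. An atlas is of type $k$ if all its functions are of type $k$. Note that the graphs of these functions need not be mapped into the boundary of $S$.

**LEMMA 4.1.** *A nonempty compact set $S\subset\mathbb R^m$ has an atlas if and only if it has the cone property.*

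*Proof.* We first show that a closed set $S'$ which is epi-Lipschitzian at $\bar y$ has a chart whose base is a neighborhood of $\bar y$ in $S'$. If $\bar y\in\operatorname{int}S'$, take $g\equiv-5$ and a small homothety $T$ with $T(0,-4)=\bar y$. Otherwise, represent $S'$ near $\bar y$ as a Lipschitz epigraph. Rescale first $\sigma$ and then $\eta$, and reflect $\eta_1$ if the orientation requires it. This gives $T$ and a Lipschitz function $g:B(0,4)\to[-5,-4]$ such that $T(0,-9/2)=\bar y$ and

$$T^{-1}(S')\ \text{ and }\ \operatorname{epi}g\ \text{ coincide in }\ B(0,4)\times[-6,4]. \tag{4.1}$$

Restricting $g$ to $B(0,3)$ gives the required chart.

Now let (2.3) hold. We use a decomposition that goes back to Gagliardo [6]. Take a finite $\rho/2$-net $\{z_i\}$ in $S$, and set

$$S_i=\{y\in S\mid\operatorname{conv}(\{y\}\cup B(z_i,\rho/2))\subset S\}.$$

These compact sets cover $S$. If $y\in S_i$, then the whole convex hull in this formula lies in $S_i$. Hence, for $\bar y,y\in S_i$ with $\|y-\bar y\|\le\rho/4$,

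$$y+\tau B(z_i-\bar y,\rho/4)\subset S_i\quad\forall\,\tau\in[0,1].$$

Thus $S_i$ is epi-Lipschitzian at each of its points, and compactness gives an atlas of $S_i$. Together these atlases form an atlas of $S$.

Conversely, let $g$ be $L$-Lipschitz and $(\eta,\sigma)\in E_g^0$. The convex hull of this point and the ball $B((\eta,\sigma+1),1/(1+L))$ lies in $E_g$. Since an atlas is finite, (2.3) follows. ∎

**LEMMA 4.2.** *Every $S\in\mathcal S_{m+k}$ has connected interior and an atlas of type $k$.*

*Proof.* Let $S=F(M)$. The set $F(\operatorname{int}M)$ is open, connected, and dense in $S$. Hence $\operatorname{int}S$ is connected.

Fix $\bar x\in M$, and choose a linear mapping $\pi:\mathbb R^{m+k}\to\mathbb R^k$ that is injective on $\ker F'(\bar x)$. For small $t>0$,

$$\|x-x'\|\le C(\|F(x)-F(x')\|+\|\pi x-\pi x'\|)\quad\forall\,x,x'\in B(\bar x,t). \tag{4.2}$$

By Lemma 2.1 we may also assume that $S'=F(M\cap B(\bar x,t))$ is epi-Lipschitzian at $F(\bar x)$. Take the chart $(T,g)$ in $S'$ constructed in the preceding proof. Its base contains the image of a neighborhood of $\bar x$ in $M$. By compactness of $M$, it suffices to show that $g$ is of type $k$ on $B(0,3)$. This is clear if $g\equiv-5$, so assume (4.1).

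For $\eta\in B(0,3)$, choose $x(\eta)\in M\cap B(\bar x,t)$ with $F(x(\eta))=T(\eta,g(\eta))$, and put $u(\eta)=\pi x(\eta)$. For a random vector $\eta$, relations (2.2) and (4.2) give

$$T^{-1}F(\mathbb Ex(\eta))=(\mathbb E\eta,\mathbb Eg(\eta))+e,\qquad\|e\|\le C(\operatorname{Var}\eta+\operatorname{Var}u(\eta)).$$

By convexity of $M$, this point belongs to $T^{-1}(S')$. If $\|e\|\le1$, it lies in $\operatorname{epi}g$ by (4.1), and therefore

$$g(\mathbb E\eta)\le\mathbb Eg(\eta)+(1+L)\|e\|,$$

where $L$ is a Lipschitz constant of $g$. If $\|e\|>1$, the same inequality holds because the oscillation of $g$ is at most $1$. ∎

The next proposition reduces a whole atlas to a single epigraph. This is the step that uses connectedness.

**PROPOSITION 4.1.** *Let a nonempty compact set $S\subset\mathbb R^m$ have connected interior and an atlas of type $k$.*

*Then there exist a function $G$ of type $k$ on $\mathbb R^d$, a closed ball $D\subset\mathbb R^d$, and a $C^\infty$ local diffeomorphism $\Theta$ from an open neighborhood of $\operatorname{epi}G$ into $\mathbb R^m$, such that*

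$$\Theta(\operatorname{epi}G)=\Theta(\{(\eta,\sigma)\mid\eta\in D,\ G(\eta)\le\sigma\le G(\eta)+2\})=S. \tag{4.3}$$

*Proof.* Let $(T_i,g_i)$, $i=1,\dots,N$, be the atlas, and put $\Omega=\operatorname{int}S$. Define $G$ as in Lemma 3.2, with $\chi=1$ on $B(0,1/2)$. Let $D$ contain all the balls $B(c_i,1)$.

The open ball $O$ of radius $3$ about $0\in\mathbb R^m$ lies in every $E_{g_i}$ and misses every $E_{g_i}^0$. Choose distinct points $p_i\in T_i(O)\subset\Omega$. Let $\psi_i$ be a diffeomorphism of $\mathbb R^m$ that is the identity outside $O$ and maps $B(0,2)$ onto a small ball about $T_i^{-1}(p_i)$. Set $\beta_i=T_i\circ\psi_i$. Then

$$\beta_i(E_{g_i})\subset S,\qquad\beta_i=T_i\ \text{ on }E_{g_i}^0. \tag{4.4}$$

If the balls are small enough, the sets $\beta_i(B(0,2))\subset\Omega$ are pairwise disjoint.

Take an orientation-preserving embedding $\alpha:\mathbb R^m\to\Omega$. Proposition 2.1 provides a diffeomorphism $h$ of $\Omega$ such that

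$$h(\alpha(\eta+c_i,\sigma))=\beta_i(\eta,\sigma)\quad\forall\,(\eta,\sigma)\in B(0,2),\ \forall\,i.$$

Define

$$\Theta(\eta,\sigma)=\begin{cases}h(\alpha(\eta,\sigma))&\text{if }\sigma>-1,\\ \beta_i(\eta-c_i,\sigma)&\text{if }\|\eta-c_i\|<1,\ \sigma<1.\end{cases}$$

The formulas agree on the overlaps of these open sets, so $\Theta$ is a local diffeomorphism.

Points with $\sigma>-1$ are mapped into $\Omega$. If $(\eta,\sigma)\in\operatorname{epi}G$ and $\sigma\le-1$, then $\|\eta-c_i\|<1$ for some $i$. Since $\chi g_i\ge g_i$, we then have $(\eta-c_i,\sigma)\in E_{g_i}$. Hence $\Theta$ is defined on $\operatorname{epi}G$ and maps it into $S$, by (4.4).

Finally, $G(\eta)\le\sigma\le G(\eta)+2$ on $E_{g_i}^0+(c_i,0)$, and $\Theta$ maps this set onto the base of the $i$th chart. The bases cover $S$, which proves (4.3). ∎

Approximating $F$ by a polynomial usually changes its image. The margin in Lemma 3.3(iii) allows us to compensate exactly by moving the convex set. The mechanism is similar to that of Polyak's convexity principle [12].

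**PROPOSITION 4.2.** *Let $Z\subset\mathbb R^n$ be a bounded set whose affine hull is $\mathbb R^n$, and let $F$ be a $C^\infty$ submersion on $\operatorname{cl}\operatorname{conv}Z$. Assume that $S=F(Z)$ is closed and that, for some $\varepsilon>0$,*

$$F(\mathbb Ex+e)\in S \tag{4.5}$$

*for every random vector $x$ in $Z$ and every $e$ with $\|e\|\le\varepsilon\operatorname{Var}x$.*

*Then $S=P(M)$ for a convex body $M\subset\mathbb R^n$ and a polynomial submersion $P$ on $M$.*

*Proof.* Choose $r>0$ such that $F$ is a submersion on $W=\operatorname{cl}\operatorname{conv}Z+B(0,r)$. Apply the implicit function theorem to the equation

$$F(x+F'(x)^\top\xi)=F(x)+z$$

for $\xi\in\mathbb R^m$ near $0$. By compactness and local uniqueness, we obtain a $C^\infty$ mapping $\Lambda(x,z)=x+F'(x)^\top\xi(x,z)$, defined near $W\times\{0\}$, with

$$F(\Lambda(x,z))=F(x)+z,\qquad\Lambda(x,0)=x.$$

By the Weierstrass theorem, there are polynomial mappings $P$ arbitrarily close to $F$ in $C^2(W)$. Fix a small positive $\delta\le\min\{r,1/2,\varepsilon/2\}$. If $P$ is close enough to $F$, then it is a submersion on $W$, and

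$$P=F\circ\Psi\ \text{ on }W,\qquad\Psi(x)=\Lambda(x,P(x)-F(x)),$$

where $\Psi-\mathrm{id}$ and its first two derivatives are bounded by $\delta$ on $W$.

For $z\in Z$, the mapping $x\mapsto z+x-\Psi(x)$ is a contraction of $B(z,\delta)$ into itself. Thus $z$ has a preimage under $\Psi$ in this ball. Set

$$Z'=W\cap\Psi^{-1}(Z),\qquad M=\operatorname{cl}\operatorname{conv}Z'\subset W.$$

Then $P(Z')=F(Z)=S$. For small $\delta$, the set $Z'$ contains $n+1$ affinely independent points, so $M$ is a convex body.

Let $x'$ be a random vector in $Z'$, and put $x=\Psi(x')$. Since $\|\Psi'-I\|\le1/2$ on the convex set $W$, we have $\operatorname{Var}x'\le4\operatorname{Var}x$. By (2.2),

$$\|\Psi(\mathbb Ex')-\mathbb Ex\|\le\tfrac12\delta\operatorname{Var}x'\le\varepsilon\operatorname{Var}x.$$

Now (4.5) gives $P(\mathbb Ex')\in S$. As $S$ is closed, $P(M)=S$. ∎

## 5. Main results.

**THEOREM 5.1.** *Let $n\ge m\ge2$, and let $S\subset\mathbb R^m$ be a nonempty compact set.*

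*Then the following are equivalent:*

(a) *$S\in\mathcal S_n$.*

(b) *$\operatorname{int}S$ is connected, and $S$ is a finite union of members of $\mathcal S_n$.*

(c) *$\operatorname{int}S$ is connected, and $S$ has an atlas of type $n-m$.*

(d) *$S=P(M)$ for a convex body $M\subset\mathbb R^n$ and a polynomial submersion $P$ on $M$.*

*Proof.* Lemma 4.2 gives (a)⇒(b). It also gives (b)⇒(c), because a chart in a subset of $S$ is a chart in $S$. The implication (d)⇒(a) is trivial.

Assume (c). Take $G$, $D$, and $\Theta$ from Proposition 4.1, and apply Lemma 3.3 to $G$ on $D$. This gives $q$ and $Z\subset\mathbb R^n$. By assertions (ii) and (iii) of that lemma, the restriction of $\Theta\circ q$ to the affine hull of $Z$ is a $C^\infty$ submersion on $\operatorname{cl}\operatorname{conv}Z$. By (i), (iii), and (4.3), it maps $Z$ onto $S$ and satisfies (4.5).

Proposition 4.2, applied in this affine hull, yields the representation in (d) in some dimension $n'\le n$. If $n'<n$, multiply the convex body by a cube. ∎

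**THEOREM 5.2.** *Let $m\ge2$.*

*Then the following hold:*

(i) *For every $n\ge3m-1$, the class $\mathcal S_n$ consists precisely of the nonempty compact subsets of $\mathbb R^m$ that have connected interior and the cone property.*

(ii) *$\mathcal S_n\ne\mathcal S_{n+1}$ for $m\le n\le3m-2$.*

(iii) *Some member of $\mathcal S_{3m-1}$ is not of the form $F(M)$ for any closed convex set $M\subset\mathbb R^n$ with $n\le3m-2$ and any $C^\infty$ mapping $F$, whether or not $F$ is a submersion.*

The proofs of (ii) and (iii) rest on the following construction.

*Example 5.1.* Fix $k\in\{0,\dots,2d\}$. Put $\lambda=2^{-2d/k}$ if $k\ge1$, and $\lambda=2^{-4d}$ if $k=0$. In both cases $\lambda\le1/2$. Set

$$\ell_j=\lambda^j\frac{j+2}{2(j+1)},\quad j\ge0.$$

Let $[0,1]$ be the interval of rank $0$. From each interval of rank $j-1$, remove a concentric open *gap of rank $j$*, leaving two intervals of rank $j$ and length $\ell_j$. The length of this gap is

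$$\gamma_j=\ell_{j-1}-2\ell_j\ge\frac{\lambda^{j-1}}{2j(j+1)}\ge\frac{\lambda^j}{2j^2}. \tag{5.1}$$

Let $A_0$ be the resulting Cantor set, and define

$$A=A_0^d,\qquad g(\eta)=\operatorname{dist}(\eta,A).$$

A *cell of rank $j$* is the intersection of $A$ with a product of $d$ intervals of rank $j$. Each such cell splits into $2^d$ cells of rank $j+1$. If $k=2d$, then $|A_0|=1/2$, and every cell has positive measure. Observe that

$$g(\eta)\ge\gamma_j/2\quad\text{if some coordinate of }\eta\text{ is the midpoint of a gap of rank }j. \tag{5.2}$$

The function $g$ is of type $k+1$. Indeed, $\ell_j\le\lambda^j$ and $2^d\lambda^{(k+1)/2}<1$, so Lemma 3.1 gives a mapping $v:A\to\mathbb R^{k+1}$. Let $a(\eta)$ be a point of $A$ nearest to $\eta$, and put $u(\eta)=v(a(\eta))$. With an independent copy $\tilde\eta$ of $\eta$,

$$g(\mathbb E\eta)\le\mathbb E\|\eta-a(\tilde\eta)\|\le\mathbb Eg(\eta)+\mathbb E\|a(\eta)-a(\tilde\eta)\|\le\mathbb Eg(\eta)+2\operatorname{Var}u(\eta).$$

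**PROPOSITION 5.1.** *Let $k$, $A$, and $g$ be as in Example 5.1. Let $M\subset\mathbb R^n$ be closed and convex, let $F$ be defined near $M$, and let $V\subset\mathbb R^m$ be an open set meeting $A\times\{0\}$ such that*

$$(A\times\{0\})\cap V\subset F(M)\cap V\subset\operatorname{epi}g.$$

*Assume either that $F$ is a $C^2$ submersion on $M$, or that $k=2d$ and $F$ is $C^\infty$.*

*Then $n\ge m+k+1$.*

*Proof.* Suppose that $n\le m+k$. We use the following consequence of Baire's theorem twice. If $Q$ is a cell and $Q\times\{0\}$ is covered by countably many compact sets, then one of them contains $Q'\times\{0\}$ for some cell $Q'\subset Q$.

Write $F^{-1}(V)$ as a countable union of closed balls. After intersecting $M$ with a suitable one of them, we may assume that $M$ is compact and that, for some cell $Q$,

$$Q\times\{0\}\subset F(M)\subset\operatorname{epi}g. \tag{5.3}$$

*Step 1: removing critical points.* We claim that, after shrinking $Q$, we may assume that $F'(x)$ is surjective at every $x\in M$ with $F(x)\in Q\times\{0\}$. Only the case when $k=2d$ and $F$ is $C^\infty$ needs an argument. Pass to the affine hull of $M$, which does not increase $n$, so that $\operatorname{int}M\ne\emptyset$.

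Write $F=(H,f)$ with $f$ scalar, and consider the hypersurface $\Sigma=\{x\mid f(x)=0,\ f'(x)\ne0\}$. Since $|Q|>0$, Sard's theorem gives a point $a\in Q$ that is a regular value of both $H$ and $H|_\Sigma$. We may also require that no coordinate of $a$ is an endpoint of an interval of the construction.

Let $x\in M$ and $F(x)=(a,0)$. If $f'(x)\ne0$, then $H'(x)$ maps $\ker f'(x)$ onto $\mathbb R^d$, so $F'(x)$ is surjective.

Suppose that $f'(x)=0$. The operator $H'(x)$ is surjective, so $H'(x)(M-x)$ has an interior point $\zeta\ne0$. By [3, Corollary 6.1], for every small $\tau>0$ there is $x_\tau\in M$ with $H(x_\tau)=a+\tau\zeta$ and $\|x_\tau-x\|\le C\tau$. Then (5.3) gives

$$g(a+\tau\zeta)\le f(x_\tau)\le C\tau^2.$$

Choose $i$ with $\zeta_i\ne0$. As $a_i$ is not an endpoint, it lies in the left subinterval at infinitely many steps of the construction, and in the right subinterval at infinitely many steps. Hence, for infinitely many $j$, the number $a_i+\tau\zeta_i$ is the midpoint of a gap of rank $j$ for some $\tau\in(0,\ell_{j-1}/|\zeta_i|]$. By (5.1) and (5.2), $\lambda^j/j^2\le C\lambda^{2j}$ for these $j$, which is impossible.

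Thus $(a,0)$ lies outside the image of the compact set of critical points of $F$ in $M$. The claim follows on replacing $Q$ by a small cell containing $a$.

*Step 2: separation of preimages.* At each preimage in $M$ of a point of $Q\times\{0\}$, we now have $\dim\ker F'(x)=n-m\le k$. Cover these preimages by finitely many balls, on each of which (4.2) holds with some linear mapping $\pi:\mathbb R^n\to\mathbb R^k$. By Baire's theorem again, we may shrink $M$ and $Q$ so that (5.3) still holds and (4.2) holds on all of $M$ with a single $\pi$.

For $a\in Q$, choose $x(a)\in M$ with $F(x(a))=(a,0)$, and set $u(a)=\pi x(a)$. Let $a,a'\in Q$ lie in the same cell of rank $j-1$ but in different cells of rank $j$. By (5.2), the segment $[a,a']$ contains a point $\bar\eta$ with $g(\bar\eta)\ge\gamma_j/2$. By (2.2), the corresponding point of $[x(a),x(a')]\subset M$ is mapped to

$$(\bar\eta,0)+e,\qquad\|e\|\le C\|x(a)-x(a')\|^2.$$

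This image lies in $\operatorname{epi}g$, and $g$ is $1$-Lipschitz, so $g(\bar\eta)\le2\|e\|$. Hence $\|x(a)-x(a')\|\ge c\lambda^{j/2}/j$.

On the other hand, $\|a-a'\|\le\sqrt d\,\lambda^{j-1}=o(\lambda^{j/2}/j)$. By (4.2), there is $c_0>0$ such that, for all large $j$ and all such pairs,

$$\|u(a)-u(a')\|\ge2r_j,\qquad r_j=c_0\lambda^{j/2}/j. \tag{5.4}$$

If $k=0$, this is already a contradiction.

*Step 3: comparison of volumes.* Let $k\ge1$. For a cell $Q'\subset Q$ of large rank $j$, let $U(Q')\subset\mathbb R^k$ be the open $r_j$-neighborhood of the bounded set $u(Q')$. Let $w_j$ be the minimum of $|U(Q')|^{1/k}$ over these cells.

By (5.4), the sets $U(Q'')$ corresponding to the $2^d$ cells $Q''\subset Q'$ of rank $j+1$ are disjoint. Their union, enlarged by $B(0,r_j-r_{j+1})$, lies in $U(Q')$. Since $r_{j+1}\le\lambda^{1/2}r_j$, inequality (2.4) gives

$$w_j\ge2^{d/k}w_{j+1}+c\,r_j.$$

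As $2^{d/k}=\lambda^{-1/2}$, this yields

$$\lambda^{-j/2}w_j-\lambda^{-(j+1)/2}w_{j+1}\ge c/j$$

for all large $j$. The numbers $w_j$ are finite and nonnegative, so summation contradicts the divergence of the harmonic series. ∎

*Proof of Theorem 5.2.* By Lemmas 4.2 and 4.1, every member of any $\mathcal S_n$ has connected interior and the cone property. Conversely, a nonempty compact set with these properties has an atlas by Lemma 4.1. This atlas is of type $2d+1$ by Proposition 3.1. Since $m+2d+1=3m-1$, assertion (i) follows from Theorem 5.1.

Now fix $k\in\{0,\dots,2d\}$. Apply Lemma 3.3 to the function $g$ of Example 5.1, which is of type $k+1$, with a ball $D\supset A$. We obtain $S\in\mathcal S_{m+k+1}$ such that

$$A\times\{0\}\subset S\subset\operatorname{epi}g.$$

Proposition 5.1 with $V=\mathbb R^m$ shows that $S\notin\mathcal S_{m+k}$, proving (ii). For $k=2d$, the same proposition gives (iii). ∎

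*Remark 5.1.* In assertion (iii), one can also take the explicit Lipschitz domain

$$\{(\eta,\sigma)\mid\eta\in[-1,2]^d,\ \operatorname{dist}(\eta,A)\le\sigma\le d+1\},$$

where $A$ is constructed with $k=2d$. It belongs to $\mathcal S_{3m-1}$ by assertion (i), and Proposition 5.1 applies to it.

*Remark 5.2.* The degree of $P$ in Theorem 5.1 cannot be bounded in terms of the dimensions. Any two points of $P(M)$ are joined in $P(M)$ by a polynomial arc of degree at most $\deg P$. A planar spiral strip with many turns therefore requires a large degree.

## 6. Some particular cases.

We begin with square systems, where $n=m$. Functions of type $0$ are the semiconvex ones, so the description in Theorem 5.1 involves no auxiliary mapping $u$.

**COROLLARY 6.1.** *Let $m\ge2$. A nonempty compact set $S\subset\mathbb R^m$ is the image of a convex body $M\subset\mathbb R^m$ under a polynomial mapping whose Jacobian does not vanish on $M$ if and only if $\operatorname{int}S$ is connected and $S$ has an atlas of semiconvex functions.*

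*This is the case for every finite union of convex bodies with connected interior, and for every connected compact domain with $C^2$ boundary.*

*Proof.* Apply Theorem 5.1 with $n=m$. The sets in the last sentence are finite unions of $C^2$-diffeomorphic images of convex bodies, so they satisfy condition (b). ∎

We next return to the local setting of [3], with a given solution $\bar x$ of (1.1) for $y=0$. Say that $(F,M,\bar x)$ *realizes* a closed set $S\ni0$ if, for every sufficiently small $t>0$, the sets $F(M\cap B(\bar x,t))$ and $S$ coincide in some neighborhood of $0$. The following is a converse to [3, Corollary 6.1].

**COROLLARY 6.2.** *Let $S\subset\mathbb R^m$, $m\ge2$, be closed, and let $0\in S$.*

*Then $S$ can be realized with a closed convex set $M$ in some $\mathbb R^n$ and a $C^1$ mapping $F$ satisfying (1.3) if and only if $S$ is epi-Lipschitzian at $0$.*

*In that case one can take $n=3m-1$ and $F$ polynomial of degree at most $2$, in such a way that (1.1) has a solution $x(y)$ with*

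$$\|x(y)-\bar x\|\le C\|y\|^{1/2} \tag{6.1}$$

*for every $y\in S$ near $0$. Some epi-Lipschitzian sets have no realization with $n\le3m-2$ and $F$ of class $C^\infty$, even without (1.3).*

*Proof.* Necessity is Lemma 2.1. If $0\in\operatorname{int}S$, a linear surjection on $M=\mathbb R^{3m-1}$ gives the required realization. Otherwise, after a linear change of coordinates, $S$ coincides near $0$ with $\operatorname{epi}g$, where $g$ is Lipschitz and $g(0)=0$.

Let $v$ be the mapping on $[0,1]^d$ used in the proof of Proposition 3.1, and put $a^*=(1/3,\dots,1/3)$. For every $j$, the number $1/3$ is at distance $2^{-j}/3$ from $2^{-j}\mathbb Z$. Hence, in the notation of Lemma 3.1, if the words of $a$ and $a^*$ first differ at index $i$, then $\|a-a^*\|\ge\theta^{2i+2}/3$. By (3.3), the mapping

$$u(\eta)=v(a^*+\eta)-v(a^*),\qquad\eta\in D=B(0,1/3),$$

satisfies $\|u(\eta)\|\le C\|\eta\|^{1/2}$. The proof of Proposition 3.1 gives (3.1) for $g$ with this $u$.

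Apply Lemma 3.3, and take $F=q$, $M=\operatorname{cl}\operatorname{conv}Z$, and $\bar x=0$. Then (1.3) holds and $F(M)\subset\operatorname{epi}g$. Every small $y=(\eta,\sigma)\in\operatorname{epi}g$ has the preimage

$$x(y)=\bigl(\eta,\ u(\eta),\ \sigma+(\kappa+1)(\|\eta\|^2+\|u(\eta)\|^2)\bigr)\in Z,$$

which satisfies (6.1). Thus $S$ is realized.

For the last assertion, take $S=\operatorname{epi}g$ from Example 5.1 with $k=2d$. Since $0\in A$, Proposition 5.1 applies. ∎

Finally, the global results carry over to a class of singular solutions. For a homogeneous polynomial mapping $F$ of degree $p\ge2$, we have $F'(0)=0$. Surjectivity of $F'(h)$ then means that $F$ is $p$-regular at $0$ in the direction $h$. For $p=2$, this is the 2-regularity condition [3, (5.31)].

**COROLLARY 6.3.** *Let $n\ge m\ge2$, let $S\subset\mathbb R^m$ be nonempty and compact, and put $\widehat S=\{\tau(1,y)\mid\tau\ge0,\ y\in S\}$.*

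*Then $S\in\mathcal S_n$ if and only if $\widehat S=F(K)$, where $K\subset\mathbb R^{n+1}$ is a pointed closed convex cone with nonempty interior, and $F$ is a homogeneous polynomial mapping of some degree $p\ge2$ such that $F(h)\ne0$ and $F'(h)$ is surjective for all $h\in K\setminus\{0\}$.*

*Proof.* Let $S=P(M)$ as in Theorem 5.1(d), and take $p\ge\max\{2,\deg P\}$. The required properties hold for

$$K=\{\tau(1,x)\mid\tau\ge0,\ x\in M\},\qquad F(\tau,x)=\tau^p(1,P(x/\tau)).$$

Conversely, write $F=(f,H)$ with $f$ scalar. Then $f>0$ on $K\setminus\{0\}$. The cone $K$ is generated by a convex body $M$ in a hyperplane not containing $0$, and $S=(H/f)(M)$. The mapping $H/f$ is a submersion on $K\setminus\{0\}$ and is constant along rays. Its restriction to that hyperplane is therefore a submersion on $M$. ∎

Together with Theorem 5.2, this shows that the cone of admissible perturbations at an isolated singular solution can have as its cross-section any nonempty compact set in $\mathbb R^m$ with connected interior and the cone property.
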